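\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\title{The exact accuracy of Wasserstein-Fisher-Rao descent-ascent\\ in two-player zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-Fisher-Rao descent-ascent searches for a mixed Nash equilibrium by moving particles at rate $\gamma$ and reweighting them at rate $\alpha$. Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna proved that a time average of this flow has error $O(r^{1/2}\log(1/r))$, where $r=\gamma/\alpha$. We determine the true worst-case accuracy, including the leading constant. For $\lambda$-weakly convex-concave losses on any two closed manifolds of dimensions $d_x$ and $d_y$, it is
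\[
(1+o(1))\,\frac{\lambda(d_x+d_y)}{2}\;r\log\frac1r\qquad(r\to0).
\]
An exponentially discounted average attains this value. No other average does better, even if each player chooses one in hindsight. The uniform average reaches $O((r\log(1/r))^{2/3})$ at a suitable time, but its long-run error can be bounded below independently of $r$. Our upper bound extends to the discrete algorithm, which needs $O(\eps^{-d/2})$ particles for accuracy $\eps$ in dimension $d$, on a class of games where fixed particles need $\Omega(\eps^{-d})$.
\end{abstract}

\section{Introduction}

Adversarial formulations of learning problems lead to zero-sum games with continuous strategies and with losses that are neither convex nor concave. Such games may have no pure equilibrium. On compact strategy spaces they always have a mixed Nash equilibrium (MNE) \citep{glicksberg}, so it is natural to optimize over probability measures and to represent these measures by particles.

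\citet{domingo} studied two dynamics of this kind. For the first, Langevin descent-ascent, they identified the limit under the hypothesis that a limit exists. That hypothesis is now known to fail in general \citep{mourrat}. The second, Wasserstein-Fisher-Rao (WFR) descent-ascent, transports particles at rate $\gamma$ and reweights them at rate $\alpha$. Their unconditional guarantee, Theorem~2 of that paper, concerns this dynamics: at time $(\alpha\gamma)^{-1/2}$ the uniform time average is an $\eps$-MNE, provided that $\gamma/\alpha\le(\eps/C_\delta)^{2/(1-\delta)}$, where $\delta>0$ is arbitrarily small.

Their proof charges all motion of the particles as an error. It leaves open how much transport the method tolerates, whether the finite horizon is needed, and whether transport can be shown to help.

\paragraph{Contributions.} We answer these questions for the unmodified dynamics, under a curvature condition implied by the smoothness assumption of \citet{domingo}. Write $r=\gamma/\alpha$.
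\begin{itemize}
\item We show that a discounted time average has error $O(r\log(1/r))$, so that $r$ may be of order $\eps/\log(1/\eps)$ instead of $\eps^{2+o(1)}$. We prove a lower bound with the same leading constant. It holds on every pair of closed manifolds and for every way of averaging the trajectory (Theorem~\ref{thm:main}).
\item For the uniform average, we raise the exponent from $1/2$ to $2/3$. We also show that the finite horizon is necessary, however small $r$ is (Theorem~\ref{thm:uniform}).
\item We give a global guarantee for the algorithm with finitely many particles and discrete time. On weakly convex losses, transport reduces the required number of particles to its square root (Theorem~\ref{thm:alg}).
\end{itemize}

\section{Related work}

\paragraph{WFR dynamics in games.} Without transport, the flow is entropic mirror descent on measures \citep{hsieh}. The bound of \citet{domingo} adapts an argument of \citet{chizat} for minimization. At time $t$ it has the form $\log(\alpha t)/(\alpha t)+\gamma t$. \citet{xie} obtain the same two terms against an opponent who plays a regularized best response. \citet{trillos} treat nonlinear payoffs when the total amount of transport is of the order of the target accuracy. \citet{wangchizat} prove exponential convergence of a proximal discretization near a unique, sparse and nondegenerate equilibrium. Their result is local and does not cover the continuous-time flow. We know of no earlier global bound for this flow with an exponent of $r$ above $1/2$, and of no lower bound that covers all averages.

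\paragraph{Entropy-regularized dynamics.} Langevin descent-ascent converges globally when the timescales are separated \citep{lu} or the gradients are averaged \citep{kim}. Its original version is locally stable \citep{seo,wangchizat26} but can oscillate forever \citep{mourrat}. \citet{lascu} study the regularized Fisher-Rao flow. These results concern a regularized equilibrium, whereas our flow has neither noise nor regularization.

\paragraph{Origins of the techniques.} Our upper bound compares the flow with a measure carried by the same velocity field, an idea of \citet{chizat} that \citet{domingo} also use. To the relative entropy we add the squared-distance potential of online gradient descent \citep{zinkevich}. A similar sum is the local Lyapunov function of \citet{wangchizat}, and running exponential weights over several online learners is a standard device \citep{hazan}. The discount is the integrating factor of an evolution variational inequality \citep{ags}; see \citet{guo} for regret bounds for Wasserstein flows. Our lower bound uses a version of the conservation law that makes replicator dynamics recurrent in zero-sum games \citep{mpp}. The main new ingredient is the construction of games that saturate the upper bound for all time.

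\section{Problem setup and mean-field dynamics}

\paragraph{Notation.} The strategy spaces $\Xx,\Yy$ are smooth, compact, connected Riemannian manifolds without boundary, of dimensions $d_x,d_y\ge1$. We write $d(\cdot,\cdot)$ for the geodesic distance and $\KL$ for the relative entropy. Hessians are measured in operator norm. The loss $\ell:\Xx\times\Yy\to\R$ has Lipschitz constant $\Lip(\ell)$ and range $K_\ell=\max\ell-\min\ell$.

\subsection{Weakly convex-concave games}

Call a differentiable function $V$ \emph{$\lambda$-weakly convex} if, for every point $x$ and tangent vector $v$,
\begin{equation}\label{eq:weak}
V(\exp_xv)\ge V(x)+\langle\nabla V(x),v\rangle-\tfrac\lambda2|v|^2 .
\end{equation}

\begin{assumption}\label{ass:loss}
The loss $\ell$ has a Lipschitz gradient. For some $\lambda>0$, all the functions $\ell(\cdot,y)$ and $-\ell(x,\cdot)$ are $\lambda$-weakly convex. We denote this class of losses by $\Gg_\lambda$.
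\end{assumption}

Every $L$-smooth loss belongs to $\Gg_L$, so Assumption~\ref{ass:loss} follows from Assumption~1 of \citet{domingo}.

Let $\Ll(\mu,\nu)=\iint\ell\,d\mu\,d\nu$. The first player minimizes $\Ll$ and the second maximizes it. The quality of a pair of mixed strategies is measured by the Nikaido-Isoda error
\[
\NI(\mu,\nu)=\max_{y\in\Yy}\Ll(\mu,\delta_y)-\min_{x\in\Xx}\Ll(\delta_x,\nu),
\]
and the pair is an $\eps$-MNE if this error is at most $\eps$.

\subsection{The dynamics and its averages}

Put $V_t(x)=\Ll(\delta_x,\nu_t)$, $U_t(y)=\Ll(\mu_t,\delta_y)$ and $\Ll_t=\Ll(\mu_t,\nu_t)$. For $\alpha,\gamma>0$, WFR descent-ascent is the system
\begin{equation}\label{eq:wfr}
\begin{cases}
\partial_t\mu_t=\gamma\nabla\cdot(\mu_t\nabla V_t)-\alpha\mu_t(V_t-\Ll_t),\\
\partial_t\nu_t=-\gamma\nabla\cdot(\nu_t\nabla U_t)+\alpha\nu_t(U_t-\Ll_t).
\end{cases}
\end{equation}
As in \citet{domingo}, we solve it along characteristics. The particle that starts at $x$ has position $X_t(x)$ and unnormalized weight $w^x_t(x)$, where
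\begin{equation}\label{eq:char}
\dot X_t=-\gamma\nabla V_t(X_t),\quad
w^x_t=e^{-\alpha\int_0^tV_s(X_s)\,ds},\quad
Z^x_t=\int w_t^x\,d\mu_0,\quad
\mu_t=(X_t)_\#\frac{w^x_t\mu_0}{Z^x_t}.
\end{equation}
The quantities $Y_t,w^y_t,Z^y_t$ are defined in the same way, with $-U_t$ in place of $V_t$. The positions and log-weights, as continuous functions of the starting point, solve an ODE with a bounded and locally Lipschitz right-hand side. Hence there is a unique global solution. Differentiating gives
\begin{equation}\label{eq:cons}
\frac{d}{dt}\log Z^x_t=-\alpha\Ll_t=-\frac{d}{dt}\log Z^y_t,\qquad\text{so that}\qquad Z_t^xZ_t^y=1 .
\end{equation}
Multiplying $\ell$, or both $\alpha$ and $\gamma$, by a positive constant only rescales time. The orbit therefore depends on the rates only through $r=\gamma/\alpha$.

For a probability measure $\sigma$ on $[0,\infty)$, let $\mu^\sigma=\int\mu_s\,d\sigma(s)$ and $\nu^\sigma=\int\nu_s\,d\sigma(s)$. This includes single iterates, as well as the \emph{uniform} and \emph{discounted} averages
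\[
\bar\mu_t=\frac1t\int_0^t\mu_s\,ds,\qquad
\hat\mu_t=\frac{\lambda\gamma}{1-e^{-\lambda\gamma t}}\int_0^te^{-\lambda\gamma s}\mu_s\,ds ,
\]
and their counterparts $\bar\nu_t,\hat\nu_t$.

\subsection{Initialization}

Our upper bounds depend on the initial measures through
\[
Q(r)=Q_{\mu_0}(r)+Q_{\nu_0}(r),\qquad
Q_\mu(r)=\max_z\Big(-\log\int e^{-d(x,z)^2/(2r)}\,d\mu(x)\Big).
\]
This is finite for all probability measures, including atomic ones.

\begin{assumption}\label{ass:init}
The measures $\mu_0,\nu_0$ have densities that are bounded above and below by positive constants.
\end{assumption}

A ball of radius $\sqrt r\le1$ in $\Xx$ has volume at least a constant times $r^{d_x/2}$, and the integrand above is at least $e^{-1/2}$ on such a ball around $z$. The lower bounds on the densities thus give
\begin{equation}\label{eq:Q}
Q(r)\le\frac{d_x+d_y}{2}\log\frac1r+C_0\qquad(0<r\le1),
\end{equation}
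where $C_0$ depends only on those bounds and on the manifolds. The upper bounds on the densities are used only in our negative results.

\section{Convergence analysis}

\subsection{The exact worst-case accuracy}

\begin{theorem}\label{thm:main}
(i) Let $\ell\in\Gg_\lambda$. For all initial probability measures and all $\alpha,\gamma,t>0$,
\begin{equation}\label{eq:upper}
\NI(\hat\mu_t,\hat\nu_t)\le\frac{\lambda\,r\,Q(r)}{1-e^{-\lambda\gamma t}} .
\end{equation}
(ii) Fix $\Xx,\Yy$ and initial measures that satisfy Assumption~\ref{ass:init}. As $r\to0$,
\begin{equation}\label{eq:exact}
\sup_{\ell\in\Gg_\lambda}\ \inf_{\sigma,\sigma'}\ \NI(\mu^\sigma,\nu^{\sigma'})=(1+o(1))\,\frac{\lambda(d_x+d_y)}2\;r\log\frac1r ,
\end{equation}
where $\sigma,\sigma'$ range over all probability measures on $[0,\infty)$. The same holds if the supremum is restricted to $C^\infty$ losses.

(iii) There is an absolute constant $c_0>0$ with the following property. In the setting of (ii), for all small enough $r$ and all $L>0$, some $C^\infty$ loss with $\|\nabla^2\ell\|\le L$ satisfies
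\[
\inf_{\sigma,\sigma'}\NI(\mu^\sigma,\nu^{\sigma'})\ge c_0\,L\,(d_x+d_y)\;r\log\frac1r .
\]
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper}, and parts (ii) and (iii) in Appendix~\ref{app:lower}. By \eqref{eq:Q} and \eqref{eq:upper}, the discounted average attains the value \eqref{eq:exact} as soon as $\lambda\gamma t\to\infty$. It needs no stopping time, and the only information about the game that it uses is $\lambda$. The bound does not involve $\Lip(\ell)$ or $K_\ell$. By (iii), its dependence on the ratio, the curvature and the dimension is also optimal, up to an absolute constant, for $L$-smooth losses.

The upper bound rests on the fact that a particle moves downhill. When it drifts away from a fixed strategy $z$, it gains on $z$ in proportion to the growth of the squared distance, up to a curvature term. The discount absorbs that term exactly.

The lower bound hides a good strategy from each player. At a point $x_*$ we dig a well of depth $h^2$ and width of order $h$. The point $x_*$ is profitable at all times, but the surrounding landscape changes periodically. It gathers the nearby particles and carries them out of the well before their weight can grow. With $\lambda=1$, this can be arranged so that no weight ever grows by much more than $e^{h^2/r}$. The well initially has mass of order $h^{d_x}$, so it goes unnoticed when
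\[
h^{d_x}e^{h^2/r}\ll1,
\]
which allows $h^2$ up to about $\frac{d_x}{2}\,r\log(1/r)$. The periodic change must be produced by the game itself, and it must last forever. We obtain it from an oscillation of the remaining mass, whose amplitude is controlled for all time by \eqref{eq:cons}.

\subsection{The uniform average}

The next result concerns the estimator used by \citet{domingo}.

\begin{theorem}\label{thm:uniform}
(i) Let $\ell\in\Gg_\lambda$. For all initial probability measures and all $\alpha,\gamma,t>0$,
\[
\NI(\bar\mu_t,\bar\nu_t)\le\frac{Q(r)}{\alpha t}+2\lambda rQ(r)+\frac23\lambda\big(\Lip(\ell)\,\gamma t\big)^2 .
\]
Under Assumption~\ref{ass:init}, the error at $t=(\log(1/r)/(\alpha\gamma^2))^{1/3}$ is therefore $O((r\log(1/r))^{2/3})$ as $r\to0$.

(ii) Under Assumption~\ref{ass:init}, there are $c_1,C_1,r_0>0$, depending only on $\Xx,\Yy,\mu_0,\nu_0$, with the following property. For every $r\le r_0$ and $L>0$, some $C^\infty$ loss with $\|\nabla^2\ell\|\le L$ satisfies
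\[
\NI(\bar\mu_t,\bar\nu_t)\ge c_1L\qquad\text{for all }t\ge \frac{C_1}{\gamma L} .
\]
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. For $\gamma=0$, the error of the uniform average tends to zero in every game, by the regret bound of mirror descent. Part (ii) shows that the worst-case long-run error is discontinuous at $\gamma=0$.

\subsection{Finitely many particles and discrete time}

Consider Algorithm~2 of \citet{domingo}, with steps taken along geodesics. Each player has $n$ particles, with initial weights $1/n$. Let $\mu_k=\sum_iw_k^i\delta_{x_k^i}$ and $\nu_k$ be the strategies at step $k$, and define $V_k,U_k,\Ll_k$ as before. The first player updates
\[
x^i_{k+1}=\exp_{x^i_k}\big(-\eta\nabla V_k(x^i_k)\big),\qquad
w^i_{k+1}=\frac{w^i_k\,e^{-\eta'V_k(x_k^i)}}{\sum_jw^j_k\,e^{-\eta'V_k(x_k^j)}} .
\]
The second player does the same, simultaneously, with $-U_k$. Let $\Delta_x=\max_z\min_id(x_0^i,z)$, and define $\Delta_y$ likewise.

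\begin{theorem}\label{thm:alg}
(i) Let $\ell\in\Gg_\lambda$, $\eta,\eta'>0$ and $q=1/(1+\lambda\eta)$. Let $\hat\mu,\hat\nu$ be the averages of the iterates $k=0,\dots,T-1$ with weights proportional to $q^k$. Then
\[
\NI(\hat\mu,\hat\nu)\le\frac{\lambda}{1-q^T}\Big(\frac{2\eta}{\eta'}\log n+\frac{\Delta_x^2+\Delta_y^2}2\Big)+\frac{\eta'K_\ell^2}4+\zeta\eta\,\Lip(\ell)^2 .
\]
Here $\zeta$ depends only on the manifolds, and $\zeta=1$ if their sectional curvatures are nonnegative.

(ii) There are $c_2,C_2>0$, depending only on $\Xx$, with the following property. For any $n$ points of $\Xx$ there is a smooth $\ell\in\Gg_\lambda$ with $\Lip(\ell)\le C_2\lambda$ such that $\NI(\mu,\nu)\ge c_2\lambda n^{-1/d_x}$ for every $\mu$ supported on those points and every $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Let $d=\max(d_x,d_y)$. Starting from $\sqrt\eps$-nets, and taking $\eta'=\eps$, $\eta=\eps^2/\log n$ and $T=\lceil1/(\lambda\eta)\rceil$, we obtain an $O(\eps)$-MNE with
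\[
n=O(\eps^{-d/2})\ \text{particles and}\ T=O(\eps^{-2}\log(1/\eps))\ \text{iterations}.
\]
By (ii), mirror descent on fixed particles needs $n=\Omega(\eps^{-d})$ on weakly convex-concave losses with bounded Lipschitz constant. The separation comes from wells that are sharply curved upward. We do not claim it for losses with a fixed two-sided Hessian bound.

\section{Conclusions and future work}

We have determined the worst-case accuracy of WFR descent-ascent to leading order and identified an average that attains it. The hard games depend on $r$, so a fixed nondegenerate game may allow a faster rate. We have not shown that the exponent $2/3$ is optimal for the uniform average. Our particle count is also still exponential in the dimension. Explaining the good behavior that \citet{domingo} observed with few particles will require structural assumptions on the loss.

\begin{thebibliography}{99}

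\bibitem[Ambrosio et~al.(2005)]{ags}
L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem[Chizat(2022)]{chizat}
L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Mathematical Programming}, 194:487--532, 2022.

\bibitem[Cordero-Erausquin et~al.(2001)]{cms}
D.~Cordero-Erausquin, R.~J. McCann and M.~Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Inventiones Mathematicae}, 146:219--257, 2001.

\bibitem[Domingo-Enrich et~al.(2020)]{domingo}
C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff and J.~Bruna. A mean-field analysis of two-player zero-sum games. \emph{NeurIPS}, 2020. arXiv:2002.06277.

\bibitem[Garc\'ia Trillos and Garc\'ia Trillos(2023)]{trillos}
C.~A. Garc\'ia Trillos and N.~Garc\'ia Trillos. On adversarial robustness and the use of Wasserstein ascent-descent dynamics to enforce it. arXiv:2301.03662, 2023.

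\bibitem[Glicksberg(1952)]{glicksberg}
I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 3:170--174, 1952.

\bibitem[Guo et~al.(2022)]{guo}
W.~Guo, Y.~Hur, T.~Liang and C.~Ryan. Online learning to transport via the minimal selection principle. arXiv:2202.04732, 2022.

\bibitem[Hazan and Seshadhri(2009)]{hazan}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.

\bibitem[Hsieh et~al.(2019)]{hsieh}
Y.-P. Hsieh, C.~Liu and V.~Cevher. Finding mixed Nash equilibria of generative adversarial networks. \emph{ICML}, 2019.

\bibitem[Kim et~al.(2023)]{kim}
J.~Kim, K.~Yamamoto, K.~Oko, Z.~Yang and T.~Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. arXiv:2312.01127, 2023.

\bibitem[Lascu et~al.(2024)]{lascu}
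R.-A. Lascu, M.~B. Majka and \L.~Szpruch. A Fisher-Rao gradient flow for entropic mean-field min-max games. arXiv:2405.15834, 2024.

\bibitem[Lu(2023)]{lu}
Y.~Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. \emph{ICML}, 2023.

\bibitem[Mertikopoulos et~al.(2018)]{mpp}
P.~Mertikopoulos, C.~Papadimitriou and G.~Piliouras. Cycles in adversarial regularized learning. \emph{SODA}, 2018.

\bibitem[Mourrat and Pillaud-Vivien(2026)]{mourrat}
J.-C. Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

\bibitem[Seo et~al.(2026)]{seo}
G.~Seo, M.~Shin, P.~Monmarch\'e and B.~Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.

\bibitem[Wang and Chizat(2022)]{wangchizat}
G.~Wang and L.~Chizat. An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280, 2022.

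\bibitem[Wang and Chizat(2026)]{wangchizat26}
G.~Wang and L.~Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

\bibitem[Xie et~al.(2023)]{xie}
J.~Xie, C.~Zhang, W.~Liu, W.~Bai and H.~Qian. Towards optimal randomized strategies in adversarial example game. arXiv:2306.16738, 2023.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:uniform}(i)}\label{app:upper}

\subsection{Preliminaries}

Let $\log_xz$ denote any tangent vector at $x$ of length $d(x,z)$ whose exponential is $z$. On a compact manifold, the function $d(\cdot,z)^2$ is semiconcave uniformly in $z$ and has $-2\log_xz$ as a supergradient at $x$ \citep[Section~3]{cms}. In other words, there is a constant $\zeta$ such that
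\begin{equation}\label{eq:dist}
d(\exp_xv,z)^2\le d(x,z)^2-2\langle v,\log_xz\rangle+\zeta|v|^2
\end{equation}
for all $x,z,v$, including at the cut locus. In nonnegative curvature, Toponogov's theorem gives $\zeta=1$.

The function $V_t$ is an average of $\lambda$-weakly convex functions. By \eqref{eq:weak},
\begin{equation}\label{eq:tangent}
V_t(x)+\langle\nabla V_t(x),\log_xz\rangle\le V_t(z)+\tfrac\lambda2d(x,z)^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Fix $z\in\Xx$, and let $\pi$ be the probability measure proportional to $e^{-d(\cdot,z)^2/(2r)}\mu_0$. Define
\[
D_t=\int d(X_t(x),z)^2\,d\pi(x),\qquad
\Ee_t=\frac1\alpha\KL\Big(\pi\,\Big|\,\frac{w^x_t\mu_0}{Z^x_t}\Big)+\frac{D_t}{2\gamma}.
\]
Then $0\le D_t\le2\gamma\Ee_t$ and $\Ee_0\le Q_{\mu_0}(r)/\alpha$. The function $\Ee$ is Lipschitz, and for almost every $t$,
\begin{equation}\label{eq:energy}
\dot\Ee_t\le V_t(z)-\Ll_t+\tfrac\lambda2D_t .
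\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because relative entropy is nonnegative. Since $\alpha r=\gamma$, the squared distances cancel at time zero and leave
\[
\alpha\Ee_0=-\log\int e^{-d(x,z)^2/(2r)}d\mu_0(x)\le Q_{\mu_0}(r).
\]
The entropy in $\Ee_t$ equals $\KL(\pi|\mu_0)-\int\log w_t^x\,d\pi+\log Z_t^x$. By \eqref{eq:char} and \eqref{eq:cons}, its derivative is $\alpha\int V_t(X_t)\,d\pi-\alpha\Ll_t$. For each $x$, the function $t\mapsto d(X_t(x),z)^2$ is Lipschitz, uniformly in $x$. By \eqref{eq:dist} and \eqref{eq:tangent}, almost everywhere
\[
\frac1{2\gamma}\frac d{dt}d(X_t,z)^2\le\langle\nabla V_t(X_t),\log_{X_t}z\rangle\le V_t(z)-V_t(X_t)+\tfrac\lambda2d(X_t,z)^2 .
\]
Integrating against $\pi$ and adding the two contributions gives \eqref{eq:energy}.
\end{proof}

\subsection{The discounted average}

Since $\frac\lambda2D_t\le\lambda\gamma\Ee_t$, inequality \eqref{eq:energy} gives $\frac d{dt}(e^{-\lambda\gamma t}\Ee_t)\le e^{-\lambda\gamma t}(V_t(z)-\Ll_t)$. As $\Ee_t\ge0$, it follows that
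\[
\int_0^te^{-\lambda\gamma s}\big(\Ll_s-V_s(z)\big)\,ds\le\frac{Q_{\mu_0}(r)}\alpha\qquad(z\in\Xx).
\]
The same argument for the second player yields
\[
\int_0^te^{-\lambda\gamma s}\big(U_s(z')-\Ll_s\big)\,ds\le\frac{Q_{\nu_0}(r)}\alpha\qquad(z'\in\Yy).
\]
Add these inequalities and multiply by $\lambda\gamma/(1-e^{-\lambda\gamma t})$. The left side becomes $\Ll(\hat\mu_t,\delta_{z'})-\Ll(\delta_z,\hat\nu_t)$. Maximizing over $z,z'$ proves \eqref{eq:upper}.\qed

\subsection{The uniform average}

Particles move at speed at most $\gamma\Lip(\ell)$, and $D_0\le2rQ_{\mu_0}(r)$. Hence $D_s\le4rQ_{\mu_0}(r)+2(\Lip(\ell)\gamma s)^2$. Integrating \eqref{eq:energy} gives
\[
\frac1t\int_0^t\big(\Ll_s-V_s(z)\big)\,ds\le\frac{Q_{\mu_0}(r)}{\alpha t}+2\lambda rQ_{\mu_0}(r)+\frac\lambda3\big(\Lip(\ell)\gamma t\big)^2 .
\]
Adding the corresponding bound for the second player proves Theorem~\ref{thm:uniform}(i).\qed

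\section{Proof of Theorem~\ref{thm:main}(ii)--(iii) and Theorem~\ref{thm:uniform}(ii)}\label{app:lower}

We first build a time-dependent potential on $\R^k$ that is profitable at the origin but costly along every gradient trajectory. We then build a game in which each player generates this potential for the other.

Fix $\delta\in(0,1]$. The construction has two modes. In \emph{mode I}, used for Theorem~\ref{thm:main}, we set $\Lambda=1+\delta$. In \emph{mode II}, used for Theorem~\ref{thm:uniform}, we set $\Lambda=0$. Let $\chi:\R^k\to[0,1]$ be a smooth radial function, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, with the same profile in every dimension. All mollifiers are smooth, even, compactly supported probability densities.

\subsection{A well that expels its particles}

\begin{lemma}\label{lem:round}
In each mode there are constants $P,b,\rho,c>0$ and $L_\delta\ge1$, depending only on $\delta$, such that for every $k\ge1$ there is a smooth function $(t,\xi)\mapsto F_t(\xi)$ on $[0,P]\times\R^k$ with the following properties.
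\begin{enumerate}
\item[(a)] $\nabla^2F_t\succeq-I$ and $\|\nabla^2F_t\|\le L_\delta$. Moreover $F_t(\xi)=b$ for $|\xi|\ge2\rho$, and the Hessian of $b\chi(\cdot/(3\rho))$ has norm at most $1$.
\item[(b)] $F_{P-t}(\xi)=F_t(-\xi)$, and $F_t=F_0$ for $t$ near $0$ and near $P$.
\item[(c)] In mode I, $F_t(0)=-1$ for all $t$. In mode II, $\int_0^PF_t(0)\,dt\le-P/2$.
\item[(d)] Along every solution of $\dot\xi_t=-\nabla F_t(\xi_t)$, the cost $J_t=\int_0^tF_s(\xi_s)\,ds$ satisfies
\[
J_t\ge ct-\Lambda\quad(0\le t\le P),\qquad J_P\ge cP .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Building blocks.} Let $R=\sqrt{2+\delta}<2$. Choose $a\in(0,1)$ with $Ra\le\delta/4$ and $(R-a)^2>2$. There is a smooth $\varphi\ge0$, compactly supported in $(0,R-a)$, such that $\varphi'\ge-1$ and $b:=\int\varphi-1\in(0,\frac12)$. Indeed, it suffices to mollify $s\mapsto(R-a-s_0-s)_+\mathbf 1_{s>s_0}$ for a small $s_0>0$. Put
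\[
H(\xi)=-1+\int_0^{|\xi|}\varphi(s)\,ds .
\]
Then $H\ge H(0)=-1$ and $\nabla^2H\succeq-I$. For $|\xi|\ge R-a$ we have $H=b$ and $\nabla H=0$.

Let $E$ be a smooth convex radial function that vanishes for $|\xi|\le3$ and has radial slope $2$ for $|\xi|\ge4$. With $e_1$ the first basis vector, define the convex functions
\[
S(\xi)=\sqrt{1+|\xi|^2}-1,\qquad D_\pm(\xi)=\mp\langle e_1,\xi\rangle+E(\xi).
\]
Their gradients have norm at most $3$. Since $D_\pm(\xi)\ge\max(-|\xi|,|\xi|-8)$, we have $D_\pm\ge-4$ everywhere and $D_\pm\ge1$ for $|\xi|\ge9$.

Define $K$ by $K(\sqrt{1+a^2}-1)=33$. Choose $M\ge K$ so large that
\[
\tau:=2(K+R)/M\le\min(\delta/8,\,b).
\]
Let $\iota=0$ in mode I and $\iota=3$ in mode II. For $\Psi\in\{S+\iota/K,\,D_+,\,D_-\}$, set
\[
[\Psi](\xi)=b+\chi(\xi/\rho)\big(M\Psi(\xi)-1-b\big).
\]
This is a convex combination of $b$ and $M\Psi-1$, and it equals the latter for $|\xi|\le\rho$. Because $|\Psi(\xi)|\le1+3|\xi|$, the terms of its Hessian that contain derivatives of $\chi$ are $O(M/\rho)$. The remaining term is positive semidefinite. We can therefore choose $\rho\ge21$ so large that $\nabla^2[\Psi]\succeq-I$ and the last claim of (a) holds. A radial function with profile $\psi$ has Hessian eigenvalues $\psi''(s)$ and $\psi'(s)/s$, so none of these bounds or choices depends on $k$.

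\emph{The schedule.} For now, let $F_t$ be piecewise constant in time, with five phases of total length $P=12+\tau$:
\[
\begin{array}{c|ccccc}
\text{phase}&\text{gather}&\text{drag out}&\text{hold}&\text{drag back}&\text{gather}\\\hline
\text{potential}&[S+\iota/K]&[D_+]&H&[D_-]&[S+\iota/K]\\
\text{duration}&K/M&R/M&12&R/M&K/M
\end{array}
\]
Properties (a)--(c) hold away from the switching times. In mode II, the integral in (c) equals $6-P\le-P/2$.

The gathering potential is at least $-1$ in mode I and at least $b$ in mode II. Thus, up to time $t_1=K/M$, we have $J_t\ge-\tau$ in mode I and $J_t\ge bt$ in mode II. Any part of a drag phase costs at least $-4R-R/M\ge-9$. So any initial part of the last four phases costs at least $-9-12-9-1=-31$.

Let $\xi^*=\xi_{t_1}$. A potential does not increase along its own gradient flow. Hence
\begin{equation}\label{eq:gather}
J_{t_1}\ge KS(\xi^*)+\iota-K/M\qquad\text{if }|\xi^*|\le21 .
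\end{equation}
We bound $J_t$ for $t\ge t_1$ in three cases.

\emph{Case 1: $|\xi^*|\le a$.} During the first drag the position is $\xi^*+se_1$, with $s$ increasing from $0$ to $R$. This segment lies in the region where $E=0$. During the hold the particle rests at a point where $H=b$. The second drag retraces the segment. At displacement $s$, the accumulated contribution of the terms $MD_\pm$ is
\[
-s\langle e_1,\xi^*\rangle-s^2/2\ \ge\ -Ra-R^2/2\ \ge\ -1-3\delta/4 ,
\]
and it is zero once the second drag ends. The constants $-1$ in the four short phases contribute $-\tau$ in total, and the other terms are nonnegative. Therefore $J_t\ge\iota-1-7\delta/8$ and $J_P\ge12b-\tau\ge b$.

\emph{Case 2: $a<|\xi^*|\le21$.} By \eqref{eq:gather}, $J_t\ge33-1-31=1$.

\emph{Case 3: $|\xi^*|>21$.} Inside the ball of radius $21$, the drags have speed at most $3M$, so together they cover a distance of at most $6R<12$ there. The hold does not move points with $|\xi|\ge2$. Hence $|\xi_t|>9$ throughout the three middle phases, and there the potentials are at least $b$. It follows that $J_t\ge-\tau$ and $J_P\ge b$. In mode II we also have $J_t\ge bt$.

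In summary, $J_P\ge b$ in both modes. In mode I, $J_t\ge-1-7\delta/8$ on $[0,P]$. In mode II, $J_t\ge\min(1,bt)$ on $[0,P]$.

\emph{Smoothing.} Extend the schedule to $t\in\R$ by the gathering potential, and mollify it in time at a scale $\eps<t_1/2$. This preserves (a)--(c). The potential is unchanged on $[0,t_1/2]$ and changes by $O(\eps)$ in $L^1([0,P];C^1(\R^k))$. By Gr\"onwall's inequality, $J_t$ changes by $O(\eps)$, uniformly in $t$, in the starting point and in $k$. Taking $\eps$ and then $c$ small enough proves (d).
\end{proof}

We now let a scalar signal $s$ control the schedule. Put $\omega=\pi/(2P)$ and
\[
\Gamma(\xi,s)=\chi\big(\xi/(3\rho)\big)\,F_{\omega^{-1}\arcsin(\min(|s|,1))}(\xi),\qquad(\xi,s)\in\R^k\times\R .
\]
By (b), $\Gamma$ is smooth with bounded derivatives. By (a), $\nabla^2_\xi\Gamma\succeq-I$ and $\|\nabla_\xi^2\Gamma\|\le L_\delta$. For $|\xi|\ge2\rho$, it equals $b\chi(\xi/(3\rho))\ge0$ and does not depend on $s$. It vanishes for $|\xi|\ge6\rho$. We use the same letter for $k=d_x$ and $k=d_y$; the frequency $\omega$ is the same in both cases.

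\begin{lemma}\label{lem:robust}
There is $\eps_0>0$ such that the following holds for every $T$. Let $\theta_t\in\R$ and $\xi_t\in\R^k$ be $C^1$ on $[0,T]$, with $\theta_0\in\frac\pi2\mathbb Z$ and $|\xi_t|\le2\rho$, and let $j_t$ be continuous. Suppose that
\[
|\dot\theta_t/\omega-1|\le\eps_0,\qquad
|\dot\xi_t+\nabla_\xi\Gamma(\xi_t,\sin\theta_t)|\le\eps_0,\qquad
j_t\ge\Gamma(\xi_t,\sin\theta_t)-\eps_0 .
\]
Then $\int_0^tj_s\,ds\ge ct/4-\Lambda$ for all $t\le T$.
\end{lemma}

\begin{proof}
Take $\eps_0\le1/2$ and use $s=(\theta_t-\theta_0)/\omega\ge t/2$ as the time variable. On each interval $nP\le s\le(n+1)P$, the function $\Gamma(\xi,\sin\theta)$ coincides for $|\xi|\le3\rho$ with either $F_{s-nP}(\xi)$ or its mirror image $F_{s-nP}(-\xi)$, by (b). Property (d) holds for both.

In the new time, $\xi$ solves the corresponding gradient equation up to an error $O(\eps_0)$. By Gr\"onwall's inequality, on this interval it stays within $O(\eps_0)$ of the exact solution with the same value at $s=nP$. Its cost rate $j\,dt/ds$ is thus at least that of the exact solution minus $O(\eps_0)$. The constants do not depend on $n$, so we can make this loss at most $c/2$. Each complete interval then costs at least $cP/2$. A final incomplete interval of length $s'$ costs at least $cs'/2-\Lambda$. The total is at least $cs/2-\Lambda\ge ct/4-\Lambda$.
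\end{proof}

\subsection{The oscillator}

Fix any points $x_*\in\Xx$ and $y_*\in\Yy$. The signal will come from two observables with nearly Gaussian laws. Exponential reweighting simply shifts a Gaussian law, so a bilinear coupling of such observables behaves like a harmonic oscillator.

\begin{lemma}\label{lem:gauss}
For every $m\ge10$ there are smooth functions $f$ on $\Xx$ and $g$ on $\Yy$, vanishing near $x_*$ and $y_*$ respectively, with the following property. Put $N^x(u)=\int e^{-uf}d\mu_0$ and $N^y(v)=\int e^{vg}d\nu_0$. For $|u|,|v|\le3m$,
\begin{align*}
\Big|\log N^x(u)-\frac{(m-u)^2-m^2}2\Big|&\le1,&\int|f-(m-u)|\,e^{-uf}d\mu_0&\le N^x(u),\\
\Big|\log N^y(v)-\frac{v^2}2\Big|&\le1,&\int|g-v|\,e^{vg}d\nu_0&\le N^y(v).
\end{align*}
\end{lemma}

\begin{proof}
Since $\mu_0$ has no atoms, some measurable $f$ has law $\mathcal N(m,1)$ under $\mu_0$. For this $f$, the first expression is zero and the integral equals $\sqrt{2/\pi}\,N^x(u)$. Both inequalities are thus strict, uniformly in $|u|\le3m$. By dominated convergence they remain so when $f$ is truncated at a high enough level. Next, approximate the truncation in $L^1(\mu_0)$ by smooth functions with the same bound that vanish near $x_*$. On a bounded range the integrands are Lipschitz functions of $f$, uniformly in $u$, so the inequalities persist. For $g$, start from the law $\mathcal N(0,1)$.
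\end{proof}

\subsection{The game}

Identify points near $x_*$ and $y_*$ with their normal coordinates. For small $h_x,h_y>0$, define
\begin{equation}\label{eq:game}
\ell(x,y)=r\omega f(x)g(y)+h_x^2\,\Gamma\Big(\frac x{h_x},\frac{g(y)}m\Big)-h_y^2\,\Gamma\Big(\frac y{h_y},\frac{f(x)}m\Big).
\end{equation}
The last two terms are extended by zero outside the balls $B_x=\{|x|\le6\rho h_x\}$ and $B_y=\{|y|\le6\rho h_y\}$, respectively. The loss is $C^\infty$.

\begin{proposition}\label{prop:game}
Suppose that Assumption~\ref{ass:init} holds. Fix $\delta$, a mode and $\eps\in(0,1]$. There are $m,f,g$ and $h_0\in(0,1)$ such that, whenever
\begin{equation}\label{eq:small}
\max\Big(r,\ h_x,\ h_y,\ h_x^{d_x}e^{\Lambda h_x^2/r},\ h_y^{d_y}e^{\Lambda h_y^2/r}\Big)\le h_0 ,
\end{equation}
the loss \eqref{eq:game} belongs to $\Gg_{1+\eps}$ and satisfies $\|\nabla^2\ell\|\le L_\delta+1$. Moreover, for the flow \eqref{eq:wfr} with $\gamma=1$ and $\alpha=1/r$, there is a $C^1$ function $\theta$ with $\theta_0=0$ and $|\dot\theta/\omega-1|\le\eps$ such that, for all $t\ge0$,
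\begin{equation}\label{eq:hidden}
\begin{aligned}
V_t(x_*)&\le h_x^2\,\Gamma(0,\sin\theta_t)+\eps(h_x^2+h_y^2),\\
-U_t(y_*)&\le h_y^2\,\Gamma(0,\cos\theta_t)+\eps(h_x^2+h_y^2).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
We choose $m$ large in terms of $\Gamma$ and $\eps$, then $f,g$ by Lemma~\ref{lem:gauss}, and finally $h_0$ small. Constants in $O(1/m)$ depend only on $\Gamma$. Other implicit constants may also depend on $m,f,g$, the manifolds and the initial measures. None depends on $r,h_x,h_y$ or on time. We take $h_0$ so small that $f$ and $g$ vanish on neighborhoods of $B_x$ and $B_y$.

On $B_x$ the metric is $I+O(h_x^2)$ and the Christoffel symbols are $O(h_x)$, and similarly on $B_y$. Up to an error $O(r+h_x+h_y)$, the Hessian of $\ell$ is therefore block diagonal, with blocks $\nabla_\xi^2\Gamma(x/h_x,g(y)/m)$ and $-\nabla_\xi^2\Gamma(y/h_y,f(x)/m)$. This proves the two curvature claims.

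To analyze the flow, define
\begin{align*}
u_t&=\omega\int_0^t\!\!\int g\,d\nu_s\,ds,&
\Gamma^x_t(\xi)&=\int\Gamma\Big(\xi,\frac gm\Big)d\nu_t,&
A^x_t(x)&=h_y^2\int\Gamma\Big(\frac y{h_y},\frac{f(x)}m\Big)d\nu_t(y),\\
v_t&=\omega\int_0^t\!\!\int f\,d\mu_s\,ds,&
\Gamma^y_t(\xi)&=\int\Gamma\Big(\xi,\frac fm\Big)d\mu_t,&
A^y_t(y)&=h_x^2\int\Gamma\Big(\frac x{h_x},\frac{g(y)}m\Big)d\mu_t(x).
\end{align*}
Then
\begin{equation}\label{eq:split}
V_t=r\dot u_tf+h_x^2\,\Gamma^x_t(\cdot/h_x)-A^x_t,\qquad
-U_t=-r\dot v_tg+h_y^2\,\Gamma^y_t(\cdot/h_y)-A^y_t .
\end{equation}
The terms $A^x_t,A^y_t$ are the feedback of the wells on the oscillator. Since $f=0$ near $B_x$, the function $A^x_t$ is constant there. So $\nabla V_t$ vanishes on the spheres $|x|=2\rho h_x$ and $|x|=6\rho h_x$. By uniqueness for ODEs, the transport preserves the \emph{core} $\{|x|\le2\rho h_x\}$, the \emph{rim} $\{2\rho h_x<|x|\le6\rho h_x\}$ and the \emph{exterior} $\Xx\setminus B_x$. The same is true in $\Yy$.

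Consider the conditions
\begin{gather}
|u_t|\le3m,\qquad|v_t|\le3m,\label{eq:B1}\\
\frac1r\int_0^t\big(\|A^x_s\|_{C^1}+\|A^y_s\|_{C^1}\big)\,ds\le1,\label{eq:B2}\\
\int_{B_x}w^x_t\,d\mu_0\le e^{-m^2},\qquad\int_{B_y}w^y_t\,d\nu_0\le e^{-m^2}.\label{eq:B3}
\end{gather}
The densities are bounded, so $\mu_0(B_x)=O(h_x^{d_x})$ and $\nu_0(B_y)=O(h_y^{d_y})$. For small $h_0$ the conditions thus hold strictly at $t=0$. Suppose that they hold on an interval $[0,T]$. Steps 1--3 show that they then hold strictly on $[0,T]$. By continuity, they hold for all time.

\emph{Step 1: the exterior.} A particle that starts at $x\notin B_x$ solves
\[
\dot X_t=-r\dot u_t\nabla f(X_t)+\nabla A^x_t(X_t).
\]
Let $\psi_s$ be the flow of $-\nabla f$, and write $X_t=\psi_{ru_t}(z_t)$. Then $z_0=x$ and $D\psi_{ru_t}(z_t)\dot z_t=\nabla A_t^x(X_t)$. By \eqref{eq:B1} and \eqref{eq:B2}, the whole curve $z$ has length $O(r)$, and $d(X_t,x)=O(r)$.

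Set $\Theta(u,z)=\int_0^uf(\psi_{rs}(z))\,ds$. We have $\frac d{dt}\Theta(u_t,z_t)=\dot u_tf(X_t)+\langle\nabla_z\Theta,\dot z_t\rangle$, and $\nabla_z\Theta=O(1)$ for $|u|\le3m$. Consequently
\[
\int_0^t\dot u_sf(X_s)\,ds=\Theta(u_t,z_t)+O(r)=u_tf(x)+O(r).
\]
By \eqref{eq:split}, $\log w_t^x(x)$ is minus this integral plus $r^{-1}\int_0^tA^x_s(X_s)\,ds$. The last term has absolute value at most $1$. For small $h_0$ we obtain
\begin{equation}\label{eq:ext}
|\log w^x_t(x)+u_tf(x)|\le2,\qquad|f(X_t(x))-f(x)|\le1\qquad(x\notin B_x).
\end{equation}
In the same way, $|\log w_t^y(y)-v_tg(y)|\le2$ and $|g(Y_t(y))-g(y)|\le1$ for $y\notin B_y$.

\emph{Step 2: the oscillator.} Put $p_t=m-u_t$ and $N=N^x(u_t)$. Lemma~\ref{lem:gauss} gives $N\ge e^{-1-m^2/2}$, so $e^{-m^2}\le N/(4m)$. By \eqref{eq:B3}, at times $t$ and $0$, the ball $B_x$ contributes at most $e^{-m^2}$ to each of $Z_t^x$ and $N$. Together with \eqref{eq:ext}, this gives
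\begin{equation}\label{eq:Z}
e^{-3}N\le Z^x_t\le e^3N,\qquad\mu_t(B_x)\le\frac{e^3}{4m} .
\end{equation}
Using also $|p_t|\le4m$ and the second inequality of Lemma~\ref{lem:gauss}, we find
\begin{equation}\label{eq:conc}
\int|f-p_t|\,d\mu_t\le\frac{2e^2N+4me^{-m^2}}{e^{-3}N}\le400 .
\end{equation}
The analogues of \eqref{eq:Z} hold for the second player, and $\int|g-v_t|\,d\nu_t\le400$.

It follows that $\log Z^x_t$ is within $4$ of $(p_t^2-m^2)/2$, and $\log Z^y_t$ is within $4$ of $v_t^2/2$. The conservation law \eqref{eq:cons} now yields
\[
|p_t^2+v_t^2-m^2|\le16 .
\]
Write $(p_t,v_t)=m_t(\cos\theta_t,\sin\theta_t)$ with $m_t>0$, $\theta$ continuous and $\theta_0=0$. Then $|m_t-m|\le1$. Hence $|u_t|\le2m+1$ and $|v_t|\le m+1$, so \eqref{eq:B1} holds strictly. By \eqref{eq:conc} and its analogue,
\[
\dot\theta_t=\frac{p_t\dot v_t-v_t\dot p_t}{m_t^2}
=\omega\,\frac{p_t\int f\,d\mu_t+v_t\int g\,d\nu_t}{m_t^2}=\omega\big(1+O(1/m)\big).
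\]
Moreover, $\int|g/m-\sin\theta_t|\,d\nu_t$ and $\int|f/m-\cos\theta_t|\,d\mu_t$ are at most $401/m$. Since $\Gamma$ and $\nabla_\xi\Gamma$ are Lipschitz in the signal,
\begin{equation}\label{eq:signal}
\|\Gamma^x_t-\Gamma(\cdot,\sin\theta_t)\|_{C^1}+\|\Gamma^y_t-\Gamma(\cdot,\cos\theta_t)\|_{C^1}=O(1/m).
\end{equation}

\emph{Step 3: the wells.} For a particle in $B_x$, put $\xi_t=X_t/h_x$ and $\beta=h_x^2/r$. By \eqref{eq:split} and \eqref{eq:B2},
\[
\dot\xi_t=-\big(I+O(h_x^2)\big)\nabla\Gamma^x_t(\xi_t),\qquad
\log w^x_t\le1-\beta\int_0^t\Gamma^x_s(\xi_s)\,ds .
\]
For $m$ large and $h_0$ small, Step 2 shows that Lemma~\ref{lem:robust} applies to every particle in the core, with $j_t=\Gamma_t^x(\xi_t)$. For these particles
\[
w^x_t\le e^{1+\beta\Lambda-\beta ct/4},\qquad\int_0^T\beta w_t^x\,dt\le\frac4c\,e^{1+\beta\Lambda}.
\]
For a particle in the rim, $j_t=\Gamma^x_t(\xi_t)=b\chi(\xi_t/(3\rho))$ is nonnegative. Hence
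\[
w_t^x\le e,\qquad\int_0^T\beta j_tw^x_t\,dt\le e\int_0^T\beta j_t\,e^{-\beta\int_0^tj_s\,ds}\,dt\le e .
\]
The pointwise bounds and \eqref{eq:small} give $\int_{B_x}w_t^x\,d\mu_0\le e^{1+\beta\Lambda}\mu_0(B_x)=O(h_0)$.

The $C^1(\Yy)$ norm of $\Gamma(\xi_t,g(\cdot)/m)$ is $O(1)$ in the core and equals $j_t$ in the rim. Also $Z_t^x\ge e^{-4-m^2/2}$ by \eqref{eq:Z}. The integral bounds therefore give
\begin{align*}
\frac1r\int_0^T\|A^y_t\|_{C^1}\,dt
&\le e^{4+m^2/2}\int_{B_x}\int_0^T\beta\,\|\Gamma(\xi_t,g(\cdot)/m)\|_{C^1}\,w_t^x\,dt\,d\mu_0\\
&=O\big(h_x^{d_x}e^{\beta\Lambda}\big)=O(h_0).
\end{align*}
The same argument applies in $B_y$, with the phase $\theta_t+\pi/2$ in Lemma~\ref{lem:robust}. For small $h_0$, conditions \eqref{eq:B2} and \eqref{eq:B3} thus hold strictly. This completes the continuity argument, and all the estimates above hold for every $t\ge0$.

\emph{Step 4: the hidden strategies.} We have $V_t(x_*)=h_x^2\Gamma_t^x(0)-A_t^x(x_*)$, and
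\[
|A_t^x(x_*)|\le h_y^2\,\|\Gamma\|_\infty\,\nu_t(B_y)=h_y^2\,O(1/m).
\]
With \eqref{eq:signal}, this gives the first line of \eqref{eq:hidden} for $m$ large. The second line follows in the same way.
\end{proof}

\subsection{Conclusion of the proofs}

For all $\sigma,\sigma'$, testing against the pure strategies $x_*$ and $y_*$ gives
\begin{equation}\label{eq:test}
\NI(\mu^\sigma,\nu^{\sigma'})\ge\int U_t(y_*)\,d\sigma(t)-\int V_t(x_*)\,d\sigma'(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
The upper bound in \eqref{eq:exact} follows from \eqref{eq:Q} and from \eqref{eq:upper} with $t\to\infty$. For the lower bound, use mode I with $\eps=\delta\le1/4$ and
\[
h_x^2=\frac{d_x\,r\log(1/r)}{2(1+2\delta)},\qquad h_y^2=\frac{d_y\,r\log(1/r)}{2(1+2\delta)} .
\]
Since $\Lambda=1+\delta$,
\[
h_x^{d_x}e^{\Lambda h_x^2/r}=O\Big(r^{\frac{\delta d_x}{2(1+2\delta)}}\,\log(1/r)^{d_x/2}\Big)\longrightarrow0\qquad(r\to0),
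\]
and likewise for $y$. So \eqref{eq:small} holds for all small $r$. In mode I we have $\Gamma(0,\cdot)=-1$. By \eqref{eq:hidden} and \eqref{eq:test},
\[
\inf_{\sigma,\sigma'}\NI(\mu^\sigma,\nu^{\sigma'})\ge(1-2\delta)(h_x^2+h_y^2)=\frac{1-2\delta}{1+2\delta}\cdot\frac{d_x+d_y}2\;r\log\frac1r .
\]
Multiplying $\ell$ by $\lambda/(1+\delta)$ produces a smooth loss in $\Gg_\lambda$ with the same orbit, and multiplies the error by the same factor. Since $\delta$ is arbitrary, (ii) follows.

For (iii), take $\delta=1/4$ and multiply $\ell$ by $L/(L_{1/4}+1)$ instead. This gives $c_0=1/(6(L_{1/4}+1))$, which does not depend on the dimensions by Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(ii)]
Use mode II with $\delta=1$, and take $h_x=h_y=h_0$. Since $\Lambda=0$, condition \eqref{eq:small} holds for every $r\le h_0$. By Lemma~\ref{lem:round}(c), the periodic function $\theta\mapsto\Gamma(0,\sin\theta)$ has mean at most $-1/2$. Therefore
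\[
\frac1t\int_0^t\Gamma(0,\sin\theta_s)\,ds
\le\frac1{\omega t}\int_0^{\theta_t}\Gamma(0,\sin\theta)\,d\theta+\eps\|\Gamma\|_\infty
\le-\frac{1-\eps}2+\frac Ct+\eps\|\Gamma\|_\infty ,
\]
where $C$ depends only on $\Gamma$. The same bound holds with the cosine. Fix $\eps\le1/12$ and $t_0$, in terms of $\Gamma$ only, so that the right side is at most $-1/3$ for $t\ge t_0$. Then \eqref{eq:hidden} and \eqref{eq:test} give
\[
\NI(\bar\mu_t,\bar\nu_t)\ge\Big(\frac23-4\eps\Big)h_0^2\ge\frac{h_0^2}3\qquad(t\ge t_0).
\]
Finally, multiply $\ell$ by $L/(L_1+1)$ and restore the rate $\gamma$. The claim follows with $r_0=h_0$, $c_1=h_0^2/(3(L_1+1))$ and $C_1=(L_1+1)t_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsection{Moving particles}

Fix $z\in\Xx$ and an index $i$ with $d(x_0^i,z)\le\Delta_x$. Define
\[
\Ee_k=-\frac{\log w^i_k}{\eta'}+\frac{d(x^i_k,z)^2}{2\eta}.
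\]
Both terms are nonnegative, and $\Ee_0\le(\log n)/\eta'+\Delta_x^2/(2\eta)$.

The values of $V_k$ lie in an interval of length $K_\ell$. Hoeffding's lemma gives $\log\sum_jw_k^je^{-\eta'V_k(x^j_k)}\le-\eta'\Ll_k+\eta'^2K_\ell^2/8$. In one step, the first term of $\Ee_k$ thus increases by at most
\[
V_k(x^i_k)-\Ll_k+\eta'K_\ell^2/8 .
\]
By \eqref{eq:dist} and \eqref{eq:tangent}, the second term increases by at most
\[
V_k(z)-V_k(x_k^i)+\tfrac\lambda2d(x^i_k,z)^2+\zeta\eta\Lip(\ell)^2/2 .
\]
Put $B=\eta'K_\ell^2/8+\zeta\eta\Lip(\ell)^2/2$. Adding the two bounds, we get
\[
\Ee_{k+1}\le(1+\lambda\eta)\Ee_k+V_k(z)-\Ll_k+B .
\]
Multiplying by $q^{k+1}$ and summing over $k<T$ gives $\sum_{k<T}q^{k+1}(\Ll_k-V_k(z)-B)\le\Ee_0$. Now add the corresponding inequality for the second player and divide by $\sum_{k<T}q^{k+1}=(1-q^T)/(\lambda\eta)$. Maximizing over the two pure strategies proves (i).\qed

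\subsection{Fixed particles}

By compactness there is $R_0>0$ such that, for every $z$, the function $d(\cdot,z)$ is smooth with positive semidefinite Hessian on $\{0<d(\cdot,z)<2R_0\}$. A ball of radius $\Delta$ has volume $O(\Delta^{d_x})$. Hence, for a small constant $c'\le R_0/2$ depending only on $\Xx$, some point $z$ lies at distance at least $\Delta=c'n^{-1/d_x}$ from all $n$ given points.

Let $\varphi$ be a mollification of $s\mapsto(R_0-s)_+\mathbf 1_{s>\Delta/4}$ at a scale smaller than $\Delta/4$. Then $0\le\varphi\le R_0$ and $\varphi'\ge-1$, and $\varphi\ge R_0/2$ on $[\Delta/2,\Delta]$. Define
\[
\ell(x,y)=\lambda\int_0^{d(x,z)}\varphi(s)\,ds .
\]
This loss is smooth and $\lambda R_0$-Lipschitz. Where it is not locally constant, its Hessian in $x$ is $\lambda(\varphi'\,\nabla d\otimes\nabla d+\varphi\,\nabla^2d)\succeq-\lambda I$. Thus $\ell\in\Gg_\lambda$. It vanishes at $z$ and is at least $\lambda R_0\Delta/4$ at each of the $n$ points, which proves (ii).\qed

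\end{document}
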